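# How Many Words Does a Prior Dictionary Need? A Sharp Law for Training Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Prior Dictionary based Physics-Informed Neural Network (PD-PINN) multiplies the outputs of a tanh network by $N$ fixed functions, called words. We determine, up to a constant factor, how many words gradient descent needs to solve a linear PDE within a given budget. Suppose that the frequencies of the solution lie within distance $\log B$ of a set $\Sigma$, and that width and training time are polynomial in $B$. Then the necessary and sufficient number of words is the covering number of $\Sigma$ by balls of radius $\log B$. Plane waves attain this bound. The lower bound holds for every dictionary, with all layers trained and without linearization. It is sharp for one hidden layer under the standard initialization, and it persists at every fixed depth when the hidden layers start with bounded norms and the output layer starts small. Consequently, the optimal cost with $N$ words is $\exp(\Theta(\omega N^{-1/d}))$ for solutions of bandwidth $\omega$, and $\exp(\Theta(\omega N^{-1/(d-1)}))$ for the Helmholtz equation.

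**Keywords:** prior dictionary, PINN, training complexity, covering number, Helmholtz equation

## 1. Introduction

Consider a linear boundary value problem
$$\mathcal L[u]=\phi\ \text{ in }\Omega,\qquad u=\psi\ \text{ on }\partial\Omega. \tag{1}$$
A Physics-Informed Neural Network (PINN) [2] approximates $u$ by minimizing the mean squared residuals of the two equations. Training is slow when $u$ oscillates. Peng, Zhou, Zhang and Yao [1] therefore proposed the PD-PINN
$$F_\Theta(x)=\langle D(x),N_\Theta(x)\rangle,\qquad D=(f_1,\dots,f_N),$$
where the network $N_\Theta$ is trained and the dictionary $D$ is fixed. They observed large speedups and suggested frequency-based, spatial and learned dictionaries. Their theorems bound the error by the loss and do not concern training. This leaves open how much acceleration $N$ words can give, and which words give it.

Shifting frequencies by fixed plane waves is also the idea of the phase shift networks of Cai, Li and Liu [3]; see [4] for the connection. Both methods address the slow learning of high frequencies [5, 6]. Quantitative accounts of this effect mostly use a tangent kernel or a linear model [7, 8, 9]. For the nonlinear dynamics, Zhang, Zhao, Zhong and Zhou [10] prove lower bounds, polynomial in the frequency, for shallow ReLU networks. Wojtowytsch and E [11] and Na and Yang [12] obtain slow rates from a $\sqrt t$ bound on the growth of the parameters. Shamir [13] uses exponentially small gradients to prove hardness in high dimension. We know of no published lower bound on training that ranges over all dictionaries.

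This manuscript makes two contributions.

1. We prove that the least number of words is
$$N_{\min}\asymp\mathcal N(\Sigma,\log B),$$
where $\mathcal N$ is the covering number (Theorem 2.6). Thus one word accounts for a frequency region of volume about $(\log B)^d$. In the worst case, no choice of words improves on well-placed plane waves by more than a constant factor in $N$.
2. To rule out help from feature learning, we prove a logarithmic bound on the length of the training path (Lemma 2.2). On the hard solutions, the parameters travel only $O(\sqrt{\log t})$ in time $t$. The only structure this lemma uses is linearity of the last layer.

Several ingredients have predecessors. The plane wave dictionary follows [3], and the passage from parameter growth to lower bounds follows [11]. Path lengths of square-root-logarithmic order are known for quadratic objectives [14]. Recovering polynomials from smooth activations is a standard device [15]. Our dimension counts are in the spirit of [16, 17].

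Section 2 gives the setting and the proofs. Section 3 applies the results to particular equations and dictionaries. Section 4 concludes.

## 2. Methodology

### 2.1 PD-PINN and Its Training

Let $\Omega\subset I:=[-1,1]^d$ be open and nonempty, and let $X:=C^\kappa(I)$. We encode the problem by a bounded linear map $\mathcal A$ from $X$ to a real Hilbert space. The loss is
$$L(\Theta):=\tfrac12\|\mathcal A(F_\Theta-u)\|^2 .$$
For (1), take $\mathcal Av=(\mathcal Lv,v|_{\partial\Omega})\in L^2(\Omega)\oplus L^2(\partial\Omega)$. Here $\mathcal L$ may be any operator of order $\kappa$ with bounded coefficients. Initial conditions and fixed collocation points fit the same form.

The network has $H$ hidden layers $z^i=\tanh(W_iz^{i-1}+b_i)$, with $z^0=x$. Let $h_1,\dots,h_m$ be the entries of $z^H$, and let $h_0=1$. Then
$$F_\Theta=\sum_{j=1}^N f_j\sum_{i=0}^m a_{ji}h_i,\qquad f_j\in X .$$
We write $\Theta=(w,a)$, where $w$ collects the hidden parameters. The symbol $|\cdot|$ denotes the Euclidean norm of the list of entries.

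- **Size.** We say that $w$ has *size* $(M_1,\dots,M_H)$, with all $M_i\ge1$, if $\|W_i\|_{\rm op}\le M_i$ for $i<H$ and the rows of $W_H$ have length at most $M_H$. Biases are unrestricted.

- **Runs.** A *run* is a sequence $\Theta_{k+1}=\Theta_k-\eta_k\nabla L(\Theta_k)$, $0\le k<K$, such that
$$L(\Theta_k-\eta\nabla L(\Theta_k))\le L(\Theta_k)-\tfrac\eta2|\nabla L(\Theta_k)|^2\quad\text{for }0\le\eta\le\eta_k. \tag{2}$$
This holds if $1/\eta_k$ bounds the Hessian along the step. A run stopped inside a step is again a run. We put $t_k:=\sum_{j<k}\eta_j$ and $F_k:=F_{\Theta_k}$. Gradient flow is a limit of runs, so our lower bounds also apply to it.

- **Budget.** A network or run is *within budget* $B$ if the widths, $N$, all $\|f_j\|_X$, $\|\mathcal A\|$ and the time $t_K$ are at most $B$. For learning rates at most 1, the time is at most the number of steps.

- **Standard initialization.** For $H=1$, the neurons $w_i\in\mathbb R^{d+1}$ (weights and bias) are independent and uniform in $Q:=[-d^{-1/2},d^{-1/2}]^{d+1}$. The initial output layer is arbitrary subject to $|a_0|^2\le2N$. This includes the initialization rule of [1].

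Throughout, $\ell:=\log B$. Positive constants $c,C$ depend only on $d,\kappa,H,\Omega$, and on the exponent $q$ where one appears. We assume that $B$ exceeds such a constant.

We use two classical facts on a centered cube with side comparable to 1. They follow by applying the one-variable results in [18] to each coordinate.

**(F1)** If $g$ is holomorphic and bounded by 1 within distance $\rho\le1$ of the cube, its Chebyshev coefficients satisfy $|\hat g_\beta|\le Ce^{-c\rho|\beta|}$. Hence truncation at total degree $s$ has $C^\kappa$ error at most $C\rho^{-C}e^{-c\rho s}$. For fixed $\rho$, the error is at most $Ce^{-cs}$ on a smaller fixed complex neighborhood.

**(F2)** If a polynomial $P$ of degree at most $n$ is bounded by 1 on the cube, then $|\nabla P|\le Cn^2$ there (Markov), and $|P(z)|\le e^{Cn|z|}$ for complex $z$ (Bernstein).

### 2.2 Bounds on the Training Path

We compare the network with the space
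$$\mathcal M_s:=\Big\{\sum_j f_jP_j:\ \deg P_j\le s\Big\},\qquad \dim\mathcal M_s\le N(s+1)^d .$$

**Lemma 2.1.** *Consider a network within budget $B$. Let $w$ have size $(M_i)$ with $M_i\le B^2$, and let $s\ge C\ell M_1\cdots M_H$. Then, for every $a$,*
$$\|F_{(w,a)}\|_X\le B^C|a|,\qquad \operatorname{dist}_X(F_{(w,a)},\mathcal M_s)\le B^{-5}|a|. \tag{3}$$

*Proof.* If $|\operatorname{Im}z|\le1/2$, then $|\tanh z|\le1$ and $|\operatorname{Im}\tanh z|\le2|\operatorname{Im}z|$. Put $\rho=2^{-H}/(M_1\cdots M_H)$, and take a complex input within distance $\rho$ of $I$.

By induction, the imaginary part of the $i$-th preactivation has norm at most $2^{i-1}M_1\cdots M_i\rho\le1/2$. For $i=H$ this bound holds coordinatewise. So each $h_i$ is holomorphic and bounded by 1 on this neighborhood.

Cauchy's estimate gives $\|h_i\|_X\le C\rho^{-\kappa}$. By (F1), $h_i$ is within $B^Ce^{-c\rho s}$ in $X$ of a polynomial of degree at most $s$. Multiply by $a_{ji}f_j$ and sum, using $\sum|a_{ji}|\le2B|a|$. ∎

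Write $J_wa:=\mathcal AF_{(w,a)}$. If $\|v\|_X\le B$ and $\mathcal Av\perp\mathcal A\mathcal M_s$, then (3) gives
$$|J_w^*\mathcal Av|\le B^{-2}. \tag{4}$$
Thus $v$ has almost no influence on training while the hidden weights stay moderate. The usual energy estimate allows them to grow like $\sqrt t$, which is too fast for (4) to survive. The next lemma improves this estimate.

**Lemma 2.2 (Logarithmic path length).** *Consider a run with $t_K\le B$. Write $\mathcal Au=y_1+y_2$ and $\alpha=|a_0|$, and let $J_k$ be $J_w$ at step $k$. Suppose that $\|J_0a_0-y_1\|\le B^q$ with $q\ge1$. Suppose also that for each $k\le K$ there is $a_k^*$ with*
$$|a_k^*|\le A,\qquad\|J_ka_k^*-y_1\|\le2/B,\qquad|J_k^*y_2|\le B^{-2}.$$
*Then the length $S:=\sum_k|\Theta_{k+1}-\Theta_k|$ and the iterates satisfy*
$$S\le C(1+\alpha\sqrt\ell+A\ell),\qquad t_k\|J_ka_k-y_1\|^2\le C(1+\alpha^2+A^2\ell).$$

*Proof.* Put $\delta=B^{-2}$, $Z=\alpha+A+S$, $\Delta_k=\Theta_{k+1}-\Theta_k$ and $e_k=J_ka_k-y_1$. Note that $|a_k|+|a_k^*|\le Z$. The quantity
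$$G_k:=\tfrac12\|e_k\|^2-\langle a_k,J_k^*y_2\rangle+\delta Z$$
differs from $L(\Theta_k)$ by a constant independent of $k$. With (2), we obtain
$$\tfrac12\|e_k\|^2\le G_k\le\tfrac12\|e_k\|^2+2\delta Z,\qquad|\Delta_k|^2\le2\eta_k(G_k-G_{k+1})\le2\eta_kG_k. \tag{5}$$

Since $\nabla_aL=J_k^*(e_k-y_2)$,
$$\langle\nabla_aL,a_k-a_k^*\rangle\ge\|e_k\|^2-\tfrac2B\|e_k\|-\delta Z\ge\tfrac32G_k-4\delta(1+Z).$$
Expanding $|a_k-\eta_k\nabla_aL|^2$ and using (5) for the quadratic term gives
$$|a_{k+1}|^2\le|a_k|^2-\eta_kG_k+2A|\Delta_k|+8\eta_k\delta(1+Z).$$
Summing over $k$,
$$Y:=\sum_{k<K}\eta_kG_k\le\alpha^2+2AS+8(1+Z)/B. \tag{6}$$

Let $\tau=B^{-2q-1}$, so that $\tau G_0\le(1+Z)/B$. By (5) and the Cauchy–Schwarz inequality,
$$S^2\le2\Big(\sum_k\frac{\eta_k}{t_{k+1}+\tau}\Big)\Big(\sum_k(t_{k+1}+\tau)(G_k-G_{k+1})\Big).$$
The first sum is at most $\log(1+B/\tau)\le C\ell$. Summation by parts shows that the second equals $\tau G_0+Y-(t_K+\tau)G_K$. Since $G_K\ge0$ and $\ell\le B$,
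$$S^2\le C(\ell\alpha^2+\ell AS+1+\alpha+A+S).$$
This gives the bound on $S$. Finally, $G_k$ is nonincreasing, so $t_k\|e_k\|^2\le2Y$. Inserting the bound on $S$ in (6) finishes the proof. ∎

**Theorem 2.3 (Arbitrary depth).** *Let $u=\langle D,b^\circ\rangle+v$, where $\|v\|_X\le B$ and $\mathcal Av\perp\mathcal A\mathcal M_s$. Let $a^\circ$ be the output layer with zero weights and bias $b^\circ$. Suppose that the initial hidden parameters have size $(M_i)$ with $M_i\le B$, that $\alpha:=|a_0-a^\circ|\le B$, and that*
$$s\ge C\ell\prod_{i=1}^H(M_i+\alpha\sqrt\ell).$$
*Then every iterate of every run within budget $B$ satisfies*
$$\operatorname{dist}_X(F_k,\mathcal M_s)\le B^{-3},\qquad t_k\|\mathcal A(F_k-\langle D,b^\circ\rangle)\|^2\le C(1+\alpha^2).$$

*Proof.* Translating $a$ by $a^\circ$, we may assume $b^\circ=0$. By (3), $\|J_0a_0\|\le B^q$ for a constant $q$. Let $R=2C(1+\alpha\sqrt\ell)$, with the constant of Lemma 2.2 for this $q$.

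If the length of the run reaches $R$, stop it at that point. Along the resulting run, $w$ has size $(M_i+R)$, so (3) and (4) hold. Apply Lemma 2.2 with $y_1=0$, $y_2=\mathcal Av$ and $a_k^*=0$. It bounds the length by $R/2$, so the run was never stopped. The same lemma gives the second claim. The first follows from (3) and $|a_k|\le\alpha+R\le B^2$. ∎

When $\alpha=0$, the first conclusion extends to every path with $\frac12\int_0^t|\dot\Theta|^2\le L(\Theta_0)-L(\Theta_t)$ for all $t\le B$. Indeed, while $|\Theta_t-\Theta_0|\le1$, inequality (4) bounds the decrease of the loss by $B^{-2}$. Hence $|\Theta_t-\Theta_0|^2\le2/B$, and the path never leaves the unit ball. This covers heavy-ball flow started at rest, and preconditioned flows with preconditioner between 0 and the identity.

For one hidden layer, we now remove the factor $\alpha\sqrt\ell$ and prove convergence. Given $n$, divide $Q$ into congruent cubes of side $r\asymp n^{-2}$, with $rn^2$ sufficiently small. Call the initialization *balanced* if each cell holds at least half its expected number of neurons. Each cell then holds at least $cmn^{-2d-2}$ neurons. For $\nu\in X^*$, define
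$$g_\nu(y):=\nu\big(x\mapsto\tanh(y\cdot(x,1))\big),\qquad E(\nu):=\frac{n^{d+1}}{\sqrt m}\Big(\sum_{i=1}^m g_\nu(w_i)^2\Big)^{1/2}+e^{-cn}\|\nu\|.$$

**Lemma 2.4.** *Suppose that the initialization is balanced and that each $w_i$ is within distance $r$ of its initial position. Then:*

1. *$|\nabla g_\nu(w_i)|\le Cn^2E(\nu)$ for all $i$ and $\nu$.*
2. *For $1\le p\le n$, each monomial of degree less than $p$ is within $(Cn/p)^pe^{-cn}$ in $X$ of a sum $\sum_i\gamma_ih_i$ with $|\gamma|\le(Cn/p)^pn^{d+1}m^{-1/2}$.*

*Proof.* Let $Q'$ be $Q$ enlarged by $r$ on each side. The function $g_\nu$ is holomorphic and bounded by $C\|\nu\|$ on a fixed complex neighborhood of $Q'$. Let $P$ be its Chebyshev truncation at degree $n$. By (F1), $|g_\nu-P|\le Ce^{-cn}\|\nu\|$ on a smaller fixed neighborhood.

Take a point where $|P|$ attains its maximum on $Q'$. All neurons that started in a nearest cell are within $Cr$ of this point. By Markov's inequality, $|P|$ is at least half its maximum at each of them. Therefore $\max_{Q'}|P|\le CE(\nu)$. A second use of Markov's inequality proves the first claim.

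By Bernstein's inequality, $|g_\nu|\le C^pE(\nu)$ on the polydisc of radius $cp/n$ about 0. So the Taylor coefficients of $g_\nu$ of order at most $p$ are bounded by $(Cn/p)^pE(\nu)$.

Write $\tanh z=\sum_{j\text{ odd}}\tau_jz^j$. The partial fraction expansion of $\tanh$ gives $|\tau_j|\ge2(2/\pi)^{j+1}\ge2^{-j}$. Given $|\beta|<p$, choose $\epsilon\in\{0,1\}$ so that $j=|\beta|+\epsilon$ is odd. The coefficient of $y^{(\beta,\epsilon)}$ in $g_\nu$ is $\tau_j\nu(x^\beta)$ times a positive integer. Hence
$$|\nu(x^\beta)|\le(Cn/p)^pE(\nu)\quad\text{for all }\nu\in X^*.$$
By the Hahn–Banach theorem, the distance from $x^\beta$ to $\{\sum\gamma_ih_i:|\gamma|\le A\}$ equals
$$\sup_{\|\nu\|\le1}\Big[\nu(x^\beta)-A\Big(\sum_i g_\nu(w_i)^2\Big)^{1/2}\Big].$$
The second claim follows. ∎

**Theorem 2.5 (One hidden layer).** *There is a constant $C_0$ with the following property. Let $1\le p\le\ell$ be an integer, let $U\ge0$ and $s\ge C_0\ell$, and suppose that*
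$$(2N\ell)^{C_0}\big(1+U(C_0\ell/p)^p\big)^2\le m\le B. \tag{7}$$
*With probability at least $1-e^{-\sqrt m}$ over the standard initialization, the following holds simultaneously for all $u=\sum_jf_jP_j+v+z$ such that*

1. *$\deg P_j<p$, and the absolute values of all coefficients of all $P_j$ sum to at most $U$;*
2. *$\|v\|_X\le B$ and $\mathcal Av\perp\mathcal A\mathcal M_s$;*
3. *$\|z\|_X\le B^{-2}$.*

*Along every run within budget $B$, we have $|w_i|\le3$, $|a_k|\le CN\ell$ and*
$$\operatorname{dist}_X(F_k,\mathcal M_s)\le B^{-3},\qquad t_k\|\mathcal A(F_k-u+v)\|^2\le C(N+\ell).$$

*Proof.* Put $n=\lceil C_1\ell\rceil$. We choose $C_1$ large first and $C_0$ afterwards. The constants $c,C$ below depend on neither. There are at most $Cn^{2d+2}$ cells. By (7) and the Chernoff bound, the initialization is balanced with the stated probability.

Stop the run if some neuron reaches distance $r$ from its initial position. Along the resulting run $|w_i|\le3$, so (3), (4) and Lemma 2.4 apply. Since $p\le\ell$,
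$$(Cn/p)^pe^{-cn}\le(2CC_1)^\ell e^{-cC_1\ell}\le B^{-5}.$$
Apply the second part of Lemma 2.4 to each monomial of each $P_j$. By (7), this gives $a_k^*$ with $|a_k^*|\le1$ and $\|J_ka_k^*-\mathcal A(u-v)\|\le2/B$. The initial residual is at most $B^C$. Lemma 2.2, with $y_2=\mathcal Av$, now yields $S\le CN\ell$, $|a_k|\le CN\ell$ and the stated decay. The distance bound follows from (3).

It remains to show that the run was never stopped. At step $k$, set
$$\nu_j(\varphi)=\langle\mathcal A(F_k-u),\mathcal A(f_j\varphi)\rangle.$$
Then $\|\nu_j\|\le B^C$, because the loss is nonincreasing. Moreover,
$$\frac{\partial L}{\partial a_{ji}}=g_{\nu_j}(w_i),\qquad\nabla_{w_i}L=\sum_ja_{ji}\nabla g_{\nu_j}(w_i).$$
The first part of Lemma 2.4 and the Cauchy–Schwarz inequality give
$$|\nabla_{w_i}L|\le C|a_k|n^2\big(n^{d+1}m^{-1/2}|\nabla L|+B^Ce^{-cn}\big).$$
Multiply by $\eta_k$ and sum. Each neuron moves by at most
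$$CN\ell\,n^2\big(n^{d+1}m^{-1/2}N\ell+B^{C+1}e^{-cn}\big).$$
This is less than $r\asymp n^{-2}$ when $C_1$, and then $C_0$, are large. So the run was never stopped. ∎

### 2.3 Size Bounds of Dictionaries

Let $\Sigma\subset\{\xi\in\mathbb R^d:|\xi|\le B\}$ be closed and nonempty. Let $\Sigma_\ell$ be its closed $\ell$-neighborhood, and let $\mathcal N$ be the least number of balls of radius $\ell$ that cover $\Sigma$. Let $\mathcal U$ consist of the functions
$$u(x)=\operatorname{Re}\int e^{i\xi\cdot x}\,d\mu(\xi), \tag{8}$$
where $\mu$ is a complex measure on $\Sigma_\ell$ of total variation at most $B^d$.

**Theorem 2.6 (Optimal size of a prior dictionary).** *Suppose that $\|\mathcal A\|\le B$. There is a constant $q_0\ge d+\kappa+1$ such that the following hold for each fixed $q\ge q_0$.*

**(a) Sufficiency.** *Take the $2\mathcal N$ words $\cos(\xi_j\cdot x)$ and $\sin(\xi_j\cdot x)$, where the $\xi_j$ are the centers of a minimal cover. Use one hidden layer and the standard initialization. There are a width $m$, a constant learning rate and $K\le B^{q_0}$ such that, with probability at least $1-e^{-\sqrt m}$, gradient descent on every $u\in\mathcal U$ is a run within budget $B^{q_0}$ and*
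$$\|\mathcal A(F_K-u)\|\le1/B.$$

**(b) Necessity for gradient descent.** *For every dictionary with $N\le c\mathcal N$ words, there is $u\in\mathcal U$ with $\|u\|_{L^2(\Omega)}=1$ such that*
$$\|F_k-u\|_{L^2(\Omega)}\ge1-1/B,\qquad\|\mathcal A(F_k-u)\|\ge\|\mathcal Au\|-1/B$$
*at every iterate of every run within budget $B^q$, in each of the following cases.*

- *(i) $H=1$, the initialization is standard, and $m\ge(2qN\ell)^{C_0}$. Here the conclusion holds with probability at least $1-e^{-\sqrt m}$.*
- *(ii) The depth and widths are arbitrary, and the initialization satisfies $\prod_i(M_i+|a_0|\sqrt\ell)\le c(\mathcal N/N)^{1/d}$.*

**(c) Necessity for any optimizer with bounded weights.** *Fix a dictionary. Suppose that each of $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$, $\xi\in\Sigma$, is within $c$ in $L^2(\Omega)$ of a PD-PINN within budget $B^q$ that has $|a|\le B^q$ and $M_1\cdots M_H\le\Pi$. Then $N\ge c\,\mathcal N\,\Pi^{-d}$.*

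*Proof.* **(a)** We have $\mathcal N\le(3B)^d$ and $|\xi_j|\le2B$. Assign each point of $\Sigma_\ell$ to a nearest center. This gives $u=\sum_j\operatorname{Re}(e^{i\xi_j\cdot x}g_j)$, where each $g_j$ has frequencies of length at most $2\ell$.

Fix $\Gamma\ge1$ with $(C_0\Gamma)^2\le e^{\Gamma/2}$. Put $p=\lceil C_2\ell\rceil$ and $\tilde B=e^{\Gamma p}$, with $C_2$ to be chosen. Replace each $g_j$ by its Taylor polynomial of degree less than $p$. Taking real and imaginary parts gives $u=\sum_jf_jP_j+z$. The coefficient sum is at most $U:=2B^{d+2\sqrt d}$.

On the polydisc of radius $2e^{3\Gamma}$ we have $\sum_j|g_j|\le B^C$. Cauchy's estimates therefore give $\|z\|_X\le B^Ce^{-3\Gamma p}$, with $C$ independent of $C_2$. For large $C_2$, it follows that $\|z\|_X\le\tilde B^{-2}$. Also, the left side of (7), computed for the budget $\tilde B$, is at most
$$B^C(\Gamma p)^{C_0}\tilde B^{1/2}\le\tilde B/2.$$
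So Theorem 2.5 applies with budget $\tilde B$, width $m=\lfloor\tilde B\rfloor$ and $v=0$.

Within distance 1 of the parameter set given by that theorem, the gradient and Hessian of $L$ are bounded by $\tilde B^C$. Take $\eta=\tilde B^{-C}$. By induction, each step up to time $\tilde B$ has length at most 1 and satisfies (2). Stop when $t_K\in[\tilde B/2,\tilde B]$. Then
$$\|\mathcal A(F_K-u)\|^2\le C(N+\Gamma p)/\tilde B\le B^{-2}.$$
Both $\tilde B$ and $K$ are bounded by a fixed power of $B$.

**(b)** Fix a cube $Q_0\subset\Omega$ of side $\sigma$, and put $\Lambda=\Sigma_\ell\cap(2\pi/\sigma)\mathbb Z^d$. The exponentials with frequencies in $\Lambda$ are orthogonal on $Q_0$.

A maximal $3\ell$-separated subset of $\Sigma$ has at least $c\mathcal N$ points. The balls of radius $\ell$ around these points are disjoint and lie in $\Sigma_\ell$. Hence
$$c\,\mathcal N\ell^d\le\#\Lambda\le CB^d. \tag{9}$$
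Let $V$ be the real span of the sines and cosines with frequencies in $\Lambda$, so that $\dim V\ge\#\Lambda$. Take $s=\lfloor c_1\ell(\mathcal N/N)^{1/d}\rfloor$, with $c_1$ small enough that $2N(s+1)^d<\dim V$. Then some $u\in V$ satisfies
$$\|u\|_{L^2(\Omega)}=1,\qquad u\perp\mathcal M_s\text{ in }L^2(\Omega),\qquad\mathcal Au\perp\mathcal A\mathcal M_s.$$
By Parseval's identity on $Q_0$, this function has the form (8) with total variation at most $C(\#\Lambda)^{1/2}$. Thus $u\in\mathcal U$ and $\|u\|_X\le B^q$.

Now use the budget $B^q$ and take $v=u$. In case (i), apply Theorem 2.5 with $U=0$ and $z=0$. In case (ii), apply Theorem 2.3 with $b^\circ=0$. Their conditions on $s$ hold when $c$ is small. In case (ii), the bounds $M_i,|a_0|\le B^q$ follow from $\mathcal N\le(3B)^d$. In both cases $\operatorname{dist}_X(F_k,\mathcal M_s)\le B^{-3q}$, and the two orthogonality relations give the two inequalities.

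**(c)** We may assume $\Pi\le B^2$, since otherwise the claim is trivial. Denote the approximation error by $\varepsilon$, a small constant. By Lemma 2.1, each $e^{i\xi\cdot x}$ with $\xi\in\Sigma$ is within $3\varepsilon$ in $L^2(\Omega)$ of the complexification of $\mathcal M_s$, where $s=\lceil C\Pi\ell\rceil$.

For $\zeta\in\Lambda$, choose $\xi\in\Sigma$ with $|\zeta-\xi|\le\ell$. On $I$, the function $e^{i(\zeta-\xi)\cdot x}$ is uniformly within $\varepsilon$ of a Taylor polynomial of degree at most $C\ell$. Multiplying the two approximations shows that $e^{i\zeta\cdot x}$ is within $C\varepsilon$ in $L^2(Q_0)$ of the complexification of $\mathcal M_{s+C\ell}$.

For small $\varepsilon$, each normalized exponential therefore has a projection of squared norm at least $1/2$ on this space. By Bessel's inequality, these squared norms sum to at most the dimension of the space. Hence $\#\Lambda\le2N(C\Pi\ell)^d$, and (9) finishes the proof. ∎

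Some comments on the scope of Theorem 2.6 follow.

- Parts (a) and (b)(i) match up to a constant factor, for the same class, budget and initialization rule.
- Part (b)(ii) gives the same lower bound at every fixed depth when $M_i=O(1)$ and $|a_0|=O(\ell^{-1/2})$. An example is Glorot initialization with a zero output layer. If only $|a_0|=O(1)$, it loses the factor $\ell^{dH/2}$. For deep networks initialized as in [1], $M_1$ grows with the width and $|a_0|$ with $N$, and we do not claim sharpness.
- Part (c) needs no neighborhood of $\Sigma$ and applies to Adam, but it assumes a bound on the trained weights. Part (b) assumes no such bound.
- The width in (a) can be reduced to $(2N\ell)^C$. Multiply the words by $U(C_0\Gamma)^p$, so that the bracket in (7) becomes 2. This is the output scaling of [19].

## 3. Applications

In this section, $\omega$ is large. The *optimal budget* is the least budget with which some $N$-word dictionary and some network complete the stated task by gradient descent. The network may have one hidden layer, the standard initialization and width at least $\omega^C$. Alternatively, it may have any fixed depth and any widths, with $a_0=0$ and all $M_i$ bounded by a fixed constant.

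### 3.1 Poisson's Equation and the Diffusion Equation

Fix $\mathcal A$ with $\|v\|_{L^2(\Omega)}\le C\|\mathcal Av\|$. By the usual duality argument, this holds for the Dirichlet problems of Poisson's equation and the diffusion equation on a box, with time counted as a coordinate.

**Corollary 3.1.** *Consider the solutions (8) with frequencies $|\xi|\le\omega$ and total variation at most $\omega^d$. For $2\le N\le c(\omega/\log\omega)^d$, the optimal budget for reaching $L^2$ error $1/2$ on all of them is*
$$\exp\big(\Theta(\omega N^{-1/d})\big).$$

*Proof.* For the upper bound, use Theorem 2.6(a) with $\Sigma$ the ball of radius $\omega$ and $\ell=C\omega N^{-1/d}$. Then $2\mathcal N\le N$.

For the lower bound, use Theorem 2.6(b) with $\Sigma$ the ball of radius $\omega/2$ and $\ell=c'\omega N^{-1/d}$, where $c'$ is small. Then $\mathcal N\ge N/(2c')^d$. The hard solution has frequencies at most $\omega$ and total variation at most $C\omega^{d/2}$. In both cases, the restriction on $N$ ensures $B\ge\omega^C$. ∎

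In particular, polynomial cost requires, and is achieved with, about $(\omega/\log\omega)^d$ words.

The lower bound uses $\mathcal M_s$ only through its dimension and (3). This lets us compare two other designs suggested in [1].

- **Consecutive low modes.** Suppose that all words are sines and cosines of frequency at most $\ell$. Polynomials of degree $C\ell$ approximate them to within any fixed power of $1/B$. So (3) holds with $\mathcal M_s$ replaced by the polynomials of degree $C\ell$, whose dimension does not depend on $N$. Take $\ell=c\omega$. A dictionary of all Fourier modes up to frequency $c\omega$ then still needs budget $e^{c\omega}$, although it has $\asymp\omega^d$ words.

- **Spatial words.** Suppose that each word is supported in a ball of radius $\theta\in[1/B,c]$ centered in $I$. On this ball, the Taylor polynomial of degree $s$ approximates $h_i$ in $C^\kappa$ within $C\theta^{-\kappa}(C\theta)^s$. So (3) already holds for $s\ge C\ell/\log(1/\theta)$. For $\theta\asymp N^{-1/d}$ and $N$ large, the budget is at least $\exp(c\,\omega N^{-1/d}\log N)$. The exponent exceeds the optimal one by a factor of order $\log N$.

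### 3.2 Helmholtz Equation

Let $d\ge2$, $\Omega=(-1,1)^d$ and $\mathcal Av=(\Delta v+\omega^2v,\ v|_{\partial\Omega})$. Here the lower bound holds for source-free waves, whose frequencies lie exactly on a sphere.

**Corollary 3.2.** *Consider the solutions (8) with $|\xi|=\omega$ and total variation at most $\omega^d$. For $2\le N\le c(\omega/\log\omega)^{d-1}$, the optimal budget for reaching $\|\mathcal A(F-u)\|\le1/2$ on all of them is*
$$\exp\big(\Theta(\omega N^{-1/(d-1)})\big).$$

*Proof.* At most $N/2$ balls of radius $C\omega N^{-1/(d-1)}$ cover the sphere. Theorem 2.6(a) gives the upper bound.

For the lower bound, write $x=(x',x_d)$. Let $V$ be spanned by the real and imaginary parts of
$$e^{i\pi j\cdot x'}\cos\Big(\sqrt{\omega^2-\pi^2|j|^2}\,(x_d-1)\Big),\qquad j\in\mathbb Z^{d-1},\quad\pi|j|\le\omega.$$
These functions have frequencies on the sphere. On the face $x_d=1$ they restrict to the Fourier modes $e^{i\pi j\cdot x'}$, so $\dim V\ge c\omega^{d-1}$.

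The traces of $\mathcal M_s$ on the $2d$ faces form a space of dimension at most $2dN(s+1)^{d-1}$. Take $s=\lfloor c_1\omega N^{-1/(d-1)}\rfloor$ with $c_1$ small. Then some $u\in V$ has unit norm in $L^2(\partial\Omega)$ and is orthogonal to these traces. By Parseval's identity on the face $x_d=1$, its total variation is at most $C\omega^{(d-1)/2}$.

Since $\mathcal Au=(0,u|_{\partial\Omega})$, we have $\mathcal Au\perp\mathcal A\mathcal M_s$ and $\|\mathcal Au\|=1$. Apply Theorem 2.3 or 2.5 with $v=u$ and $B=e^{cs}\ge\omega^C$. The residual stays above $1-B^{-2}$. ∎

### 3.3 Spherical Poisson's Equation

For particular dictionaries, the hard solutions can be single modes. As in [1], lift the sphere to $\mathbb R^3$ and take $\mathcal Av=(\Delta_{S^2}v,\ v(x_0))$. Let the words be the spherical harmonics of degree at most $l$. Extend all harmonics radially to $I$, with a cutoff near the origin.

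Let $Y$ be any normalized harmonic of degree $n>l$, and put $u=Y-Y(x_0)$. On the sphere, elements of $\mathcal M_s$ have degree at most $l+s$. Hence $\mathcal Au=(-n(n+1)Y,0)$ is orthogonal to $\mathcal A\mathcal M_s$ for $s<n-l$.

Suppose that $M_i$ and $|a_0|$ are bounded by constants. By Theorem 2.3, the $L^2$ error stays above $1-1/B$ within budget
$$B=\exp\big(c(n-l)^{2/(H+2)}\big),$$
provided $B\ge n^C$. If instead $l\ge n$, the same theorem with $v=0$ gives loss $O(n/t)$. Both statements hold at every width within the budget.

## 4. Conclusion

We have shown that the number of words a PD-PINN needs is the covering number of the spectrum at the scale of the logarithm of the budget. The corresponding design rule is to cover the expected frequencies with equal balls and place plane waves at the centers. The lower bound applies to all dictionaries, including learned ones.

The lower bound for training is a worst-case statement about full-batch descent. It remains open whether feature learning reduces the number of words for typical solutions. It is also open whether the law holds for Adam with resampled points, without an assumption on the trained weights.

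## References

1. W. Peng, W. Zhou, J. Zhang, W. Yao, Accelerating physics-informed neural network training with prior dictionaries, arXiv:2004.08151.
2. M. Raissi, P. Perdikaris, G. E. Karniadakis, Physics-informed neural networks, J. Comput. Phys. 378 (2019).
3. W. Cai, X. Li, L. Liu, A phase shift deep neural network for high frequency approximation and wave problems, SIAM J. Sci. Comput. 42 (2020).
4. Z.-Q. J. Xu, L. Zhang, W. Cai, On understanding and overcoming spectral biases of deep neural network learning methods for solving PDEs, arXiv:2501.09987.
5. N. Rahaman et al., On the spectral bias of neural networks, ICML 2019.
6. Z.-Q. J. Xu, Y. Zhang, T. Luo, Y. Xiao, Z. Ma, Frequency principle: Fourier analysis sheds light on deep neural networks, Commun. Comput. Phys. 28 (2020).
7. S. Wang, H. Wang, P. Perdikaris, On the eigenvector bias of Fourier feature networks, Comput. Methods Appl. Mech. Engrg. 384 (2021).
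8. J. Molina, P. Perdikaris, M. Petrache, M. Courdurier, F. Sahli Costabal, Operator-informed initialization for Fourier features physics-informed neural networks, arXiv:2610.03378.
9. Y. Wang, Y. Gu, General frequency principle for linear approximation classes, arXiv:2610.41179.
10. S. Zhang, H. Zhao, Y. Zhong, H. Zhou, Why shallow networks struggle to approximate and learn high frequencies, arXiv:2306.17301.
11. S. Wojtowytsch, W. E, Can shallow neural networks beat the curse of dimensionality? A mean field training perspective, IEEE Trans. Artif. Intell. 1 (2020).
12. S. Na, H. Yang, Curse of dimensionality in neural network optimization, arXiv:2502.05360.
13. O. Shamir, Distribution-specific hardness of learning neural networks, J. Mach. Learn. Res. 19 (2018).
14. C. Gupta, S. Balakrishnan, A. Ramdas, Path length bounds for gradient descent and flow, J. Mach. Learn. Res. 22 (2021).
15. H. N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, Neural Comput. 8 (1996).
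16. H. J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, Acta Math. 117 (1967).
17. J. Ramanathan, T. Steger, Incompleteness of sparse coherent states, Appl. Comput. Harmon. Anal. 2 (1995).
18. R. A. DeVore, G. G. Lorentz, Constructive Approximation, Springer, 1993.
19. L. Chizat, E. Oyallon, F. Bach, On lazy training in differentiable programming, NeurIPS 2019.
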